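\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal S}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lC}{\ell_{\mathrm C,\infty}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\calib}{cal}
\DeclareMathOperator{\adj}{adj}

\title{Decoding the Bias from Clipped Categorical Fixed Points in Average-Reward Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

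\begin{document}
\maketitle

\begin{abstract}
Categorical policy evaluation without discounting loses reward at the endpoints of its grid $[-M,M]$. The means of its fixed point are known to match the bias up to $O(M^{-1}+d^{-1})$, where $d$ is the number of atoms. We ask how much of the bias this clipping actually destroys. For an $m$-state process with mixing time $t$, we show that the medians of the Gaussian-smoothed laws recover the bias up to $Cte^{-cM/t}$, with universal constants. This rate is optimal while the grid length $2M$ is somewhat below $m$, because two states can then have identical laws and biases that differ by $te^{-O(M/t)}$. Once $2M$ is somewhat above $m$, clipping destroys nothing: a linear program recovers the bias exactly from the fixed point, without the transitions, the rewards or the gain. On fine grids the transition occurs at $2M=m+O(1)$. We extend the median bound to approximate fixed points. Finally, we show that on a wide grid a fixed point computed with a wrong gain exactly determines a risk-sensitive bias.
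\end{abstract}

\section{Introduction}

In discounted distributional reinforcement learning (DRL), a categorical grid can cover every possible return. The projection then preserves means, and the value function is read off the learned laws without error \citep{bellemare2017,rowland2018,lyle2019}. Average-reward evaluation has no such grid. Sums of gain-centered rewards typically fluctuate without bound, so mass keeps reaching the endpoints and being clipped. \citet{kaya2026} introduced a projected categorical operator for this setting and proved that temporal-difference (TD) recursions converge to its fixed points. On a grid with $d$ atoms in $[-M,M]$, they showed that the means of a fixed point are within $O(M^{-1}+d^{-1})$ of the \emph{bias}, up to an additive constant.

That bound concerns one statistic of the learned laws, and it leaves open whether the error belongs to the representation or to the statistic. We therefore ask: \emph{how accurately does the projected fixed point, by itself, determine the bias?} The answer is that almost all of the error comes from taking means. After smoothing, the laws have a common flat density in the middle of the grid, and their CDFs there are translates of one another by the bias. Clipping disturbs this picture only near the endpoints. Means are sensitive to those regions, while smoothed medians are exponentially insensitive to them.

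The main difficulty is uniformity. The chain may have many rarely visited states, the stride may be arbitrarily fine, and the rewards may be almost deterministic. In the last case the fixed-point equation is nearly singular. We show that the amount of clipping degenerates at the same rate as the equation, and obtain a bound that involves only the width and the mixing time.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We determine the minimax error of recovering the bias from a projected fixed point. It is $te^{-\Theta(M/t)}$, up to constant factors, below a width threshold and zero above it. On fine grids we locate the threshold at $2M=m+O(1)$.
\item We show that a smoothed median attains the exponential rate. For a fixed process, bias error $\varepsilon$ then requires $O(\log(1/\varepsilon))$ atoms, where the bound for means requires order $1/\varepsilon$. We also convert Cram\'er residual bounds into bias bounds for this statistic.
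\item We give a tuning-free linear program that attains both regimes for nondegenerate processes. An exponential version of it shows that a wrongly centered fixed point encodes the solution of a multiplicative Poisson equation.
\end{enumerate}

\section{Related work}

Categorical DRL originates in \citep{bellemare2017,rowland2018}. The statistics that can be propagated exactly by Bellman backups are studied in \citep{rowland2019,marthe2023}. Our calibrated utilities ask for such a property only at one given family of laws. In the average-reward setting, \citet{rojas2026} learn quantiles of the per-step reward, and related finite-iteration theory is developed in \citep{kayahashemi2026,kayahalpern2026}. The closest work is \citep{kaya2026}, whose operator we use unchanged. Its bound for means is the best guarantee we know for recovering the bias from that operator, and we know of no earlier lower bound.

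The projected fixed point is, after time reversal, the stationary law of a Markov-modulated random walk between two reflecting barriers. Much is known about such laws for a given model. This includes their duality with two-sided exit problems \citep{asmussen2003,ivanovs2010}, the asymptotics of those problems \citep{kemperman1963,lotov1991}, loss rates \citep{asmussen2007,andersen2011}, and expansions in the roots of a characteristic determinant \citep{mitrani1995}. At zero drift, the solution of the Poisson equation is known to enter the exit identities \citep{ivanovs2010}. Exponentially decaying boundary layers for a fixed walk are thus a classical phenomenon. Our question is the inverse one, in which the law is observed and the model is unknown, and it requires estimates that are uniform over models. We borrow the perturbation method of \citet{nagaev1957}, the annihilating filters of Prony's method \citep{vetterli2002}, and the second-moment identity for clipping used in \citep{kaya2026}. The smoothed median is a location M-estimator in the sense of \citet{huber1964}.

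\section{Preliminaries}\label{sec:prelim}

A fixed policy induces a Markov reward process on $\X=\{1,\dots,m\}$. Its transition matrix $P$ is irreducible and aperiodic with stationary law $\mu$, and a transition $i\to j$ yields a finite-valued reward $R_{ij}\in[0,1]$. Let $r_i:=\sum_jP_{ij}\E[R_{ij}]$. The gain is $\bar r:=\mu^\top r$, and the bias $v$ solves $v=r-\bar r\one+Pv$. With $\spn(u):=\max_iu_i-\min_iu_i$, the error of an estimate $u\in\R^m$ is
\[
\err(u):=\inf_{c\in\R}\|u-v-c\one\|_\infty=\tfrac12\spn(u-v).
\]
For an integer $t\ge1$, let $\mathfrak M(m,t)$ be the class of $m$-state processes with mixing time at most $t$, meaning that any two rows of $P^t$ are within total variation distance $1/2$. All processes below belong to this class. If $(I-P)u=f$, then $u=\sum_{k<t}P^kf+P^tu$, so
\begin{equation}\label{eq:span}
\spn(u)\le2\spn\Bigl(\sum_{k<t}P^kf\Bigr)\le2t\spn(f).
\end{equation}
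We may therefore normalize $v$ so that $\|v\|_\infty\le t$. The symbols $C,c,H_0$ denote positive universal constants, and $C,c$ may change from line to line.

The grid is $\Theta=\{-M,-M+\varsigma,\dots,M\}$, with $d$ atoms, $M\ge1$ and stride $0<\varsigma<1$. We set $K:=\lceil1/\varsigma\rceil$ and identify the simplex $\Delta_d$ with the laws on $\Theta$. Let $[x]$ denote $x$ clipped to $[-M,M]$. For $b\in\R$, let $\tilde b$ be its random rounding to a neighboring multiple of $\varsigma$, chosen so that $\E[\tilde b]=b$. If $X\sim u\in\Delta_d$, then shifting by $b$ and applying the categorical projection gives
\[
L_bu:=\mathrm{Law}\bigl([X+\tilde b]\bigr).
\]
The projected operator of \citep{kaya2026}, with centering constant $g\in[0,1]$, is
\[
\G_g(p)_i:=\sum_{j\in\X}P_{ij}\,\E\bigl[L_{R_{ij}-g}\,p_j\bigr],\qquad p\in\Delta_d^\X,
\]
and $\G:=\G_{\bar r}$. It has a fixed point by Brouwer's theorem. We write $\lC(p,q):=\max_i\|F_{p_i}-F_{q_i}\|_{L^2(\R)}$ for the supremum-Cram\'er metric, where $F$ denotes a CDF.

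Let $(S_k)$ be the chain, and let $\tilde B_k$ be the rounded centered reward on its $k$th transition, so that $|\tilde B_k|\le2$. Given a fixed point $p^\star$ and $n\ge1$, draw $X_n\sim p^\star_{S_n}$, conditionally independently of the trajectory given $S_n$, and set
\begin{equation}\label{eq:backward}
X_k:=[X_{k+1}+\tilde B_k],\qquad k=n-1,\dots,0.
\end{equation}
By backward induction, $X_k$ has law $p^\star_{S_k}$ given the trajectory up to time $k$. We say that \emph{clipping occurs} at $p^\star$ if $|X_1+\tilde B_0|>M$ has positive probability from some initial state. Finally, for $g=\bar r$, define
\begin{equation}\label{eq:martingale}
\Sigma_n:=\sum_{k<n}\tilde B_k,\qquad W_n:=\Sigma_n+v_{S_n}-v_{S_0},\qquad\sigma^2:=\E_\mu[W_1^2].
\end{equation}
The Poisson equation makes $(W_n)$ a martingale, so $\E_\mu[W_n^2]=n\sigma^2$. We call the process \emph{nondegenerate} if $\sigma>0$. Rounding only adds variance, so this holds on every grid when the rewards have positive asymptotic variance.

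\section{Minimax bias decoding}\label{sec:minimax}

A \emph{decoder} is any map $\mathsf D:\Delta_d^\X\to\R^m$. It sees the categorical coefficients but not the process. The information lost by the representation is measured by
\[
\mathcal E(m,t,\Theta):=\inf_{\mathsf D}\ \sup_{\mathfrak M(m,t)}\ \sup_{p^\star\in\fix(\G)}\err\bigl(\mathsf D(p^\star)\bigr).
\]

\begin{theorem}[Minimax decoding error]\label{thm:main}
For all $m$, $t$ and $\Theta$, the following hold.
\begin{enumerate}
\item[(i)] $\mathcal E(m,t,\Theta)\le Cte^{-cM/t}$.
\item[(ii)] If $2M\le(m-2)(1-\varsigma)$, then $\mathcal E(m,t,\Theta)\ge\frac t6\,16^{-M/t}$.
\item[(iii)] If $2M\ge(m+1)(1+2\varsigma)$, then $\mathcal E(m,t,\Theta)=0$.
\end{enumerate}
\end{theorem}

When $\varsigma=O(1/m)$, the two thresholds differ by a bounded amount. For every $\varsigma\le1/2$ and $\varepsilon\le t/36$, the half-width that is necessary and sufficient for error $\varepsilon$ has order
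\[
\min\{m,\ t\log(t/\varepsilon)\}.
\]
Parts (i) and (iii) follow from Theorems~\ref{thm:median} and~\ref{thm:exact} below. Part (ii) follows from the next proposition by exchanging the labels of two states.

\begin{proposition}[Equal laws with different biases]\label{prop:twins}
If $2M\le(m-2)(1-\varsigma)$, then some nondegenerate process in $\mathfrak M(m,t)$ has states $i,j$ such that $p^\star_i=p^\star_j$ for every $p^\star\in\fix(\G)$, while $v_i-v_j\ge\frac t3\,16^{-M/t}$.
\end{proposition}

Means do not attain the minimax rate. Take two states with $P_{ij}=1/2$, and give reward $1$ on leaving the first and $0$ on leaving the second. Then $t=1$ and $v=(1/2,-1/2)$. Suppose that $2M$ and $1/(2\varsigma)$ are integers, and let $u$ be uniform on the $4M+1$ multiples of $1/2$ in $[-M,M]$. The laws $L_{1/2}u$ and $L_{-1/2}u$ average to $u$, so they form a fixed point. Their means are $\pm2M/(4M+1)$, and the error is exactly $1/(8M+2)$, however fine the stride.

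\subsection{Calibrated utilities}

Both upper bounds rest on one observation. Without clipping, the mean solves the Poisson equation because a shift by $b$ raises it by $b$. Any other linear statistic with this property would serve equally well, and the property is needed only at the laws that are actually being shifted. For a \emph{utility} $\psi:\Theta\to\R$, write $\langle\psi,u\rangle:=\E_{X\sim u}[\psi(X)]$ and $\langle\psi,p\rangle:=(\langle\psi,p_i\rangle)_{i\in\X}$.

\begin{definition}
The \emph{calibration error} of $\psi$ at $p\in\Delta_d^\X$ is
\[
\calib(\psi,p):=\max_{j\in\X}\ \max_{|b|\le1}\ \bigl|\langle\psi,L_bp_j\rangle-\langle\psi,p_j\rangle-b\bigr|.
\]
The \emph{calibrated decoder} returns $\langle\psi,p\rangle$ for a minimizer $\psi$ of $\calib(\cdot,p)$.
\end{definition}

The map $b\mapsto L_bp_j$ is affine between consecutive multiples of $\varsigma$. The minimization is therefore a linear program with $d+1$ variables and $O(mK)$ constraints, and its only input is $p$.

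\begin{proposition}[Calibration certificate]\label{prop:certificate}
For every $p^\star\in\fix(\G)$ and every utility $\psi$,
\[
\err\bigl(\langle\psi,p^\star\rangle\bigr)\le2t\calib(\psi,p^\star).
\]
\end{proposition}

Appendix~\ref{app:A} proves Propositions~\ref{prop:twins} and~\ref{prop:certificate} and Theorem~\ref{thm:main}.

\section{A smoothed-median decoder}\label{sec:median}

Let $s:=\sqrt{Mt}$ and let $Z$ be standard normal. Define $\med(p)\in\R^m$ by
\[
\med_i(p):=\text{the median of }X+sZ,\qquad X\sim p_i\text{ independent of }Z.
\]
This statistic is translation-equivariant, so it respects the quotient by common translations in \citep{kaya2026}. Smoothing removes the lattice oscillations of the fixed point, such as those in the two-state example. What remains in the middle of the grid is flat.

\begin{proposition}[Flat interior]\label{prop:flat}
Suppose that $\sigma>0$ and $M\ge H_0t$. Let $p^\star\in\fix(\G)$, and let $f_i$ be the density of $X+sZ$ with $X\sim p_i^\star$. There is a number $\kappa>0$ with $|2M\kappa-1|\le C\sqrt{t/M}$ such that
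\[
|f_i(x)/\kappa-1|\le Ce^{-cM/t}\qquad\text{for all }i\in\X\text{ and }|x|\le3M/4.
\]
\end{proposition}

\begin{theorem}[Exponential bias recovery]\label{thm:median}
Every $p^\star\in\fix(\G)$ satisfies
\[
\err\bigl(\med(p^\star)\bigr)\le Cte^{-cM/t}.
\]
If $\sigma>0$, then also $\min_\psi\calib(\psi,p^\star)\le Ce^{-cM/t}$, so the calibrated decoder attains the same rate without knowing $t$.
\end{theorem}

\begin{proof}[Proof sketch]
The Laplace transform of the fixed point is a resolvent applied to two source terms, one from each endpoint. The resolvent has a double pole at the origin, of size $\sigma^{-2}$, and no other pole within distance $c/t$. The sources have stationary mass $O(\sigma^2)$, so the dependence on $\sigma$ cancels. Gaussian smoothing confines Fourier inversion to this disc, where the pole contributes the constant $\kappa$ and everything else is exponentially small. Flatness then makes a rescaled Gaussian CDF a calibrated utility, and its expectation agrees with the smoothed median up to a constant and an exponentially small error.
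\end{proof}

The map $\med$ is continuous. Theorem~\ref{thm:median} therefore applies in the limit to the almost surely convergent TD recursions of \citep{kaya2026}, including the one that estimates the gain online. The next result covers finite iterates.

\begin{corollary}[Approximate fixed points]\label{cor:residual}
If $\sigma>0$ and $M\ge H_0t$, then every $p\in\Delta_d^\X$ satisfies
\[
\err\bigl(\med(p)\bigr)\le Cte^{-cM/t}+CM^3\sigma^{-2}\,\lC\bigl(p,\G(p)\bigr).
\]
\end{corollary}

For a fixed nondegenerate process and a fixed stride, error $\varepsilon$ is thus guaranteed by $O(\log(1/\varepsilon))$ atoms and a residual of order $\varepsilon/\log^3(1/\varepsilon)$. The corresponding bound for means is $C_1(M^{-1}+d^{-1})+C_2\sqrt M\,\lC(p,\G(p))$, with process-dependent constants \citep[Section~4.1]{kaya2026}. It requires order $1/\varepsilon$ atoms and a residual of order $\varepsilon^{3/2}$. Full proofs for this section are in Appendix~\ref{app:B}.

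\section{An exact decoder for when the grid is wide}\label{sec:exact}

For a finite chain, the boundary layers consist of finitely many exponential modes. A long enough grid leaves room for a utility that annihilates all of them.

\begin{theorem}[Exact bias recovery]\label{thm:exact}
Let $d\ge(m+1)(K+1)$ and $p^\star\in\fix(\G)$. If clipping occurs at $p^\star$, then some utility has $\calib(\psi,p^\star)=0$, and the calibrated decoder has zero error. If clipping does not occur, then $\sigma=0$ and the means have zero error.
\end{theorem}

For example, the five-state convergence experiment in \citep{kaya2026} has $K=32$ and $d=321\ge198$. Its fixed point determines the bias exactly.

The same construction explains what is learned when $g\ne\bar r$. Let $\tilde B_0$ now denote the rounding of the reward minus $g$, and consider the multiplicative Poisson equation
\begin{equation}\label{eq:mpe}
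w_i=\frac1\lambda\log\E_i\bigl[e^{\lambda(\tilde B_0+w_{S_1})}\bigr],\qquad i\in\X,\quad\lambda\ne0.
\end{equation}
It states that, for the rounded rewards, $g$ is the risk-sensitive gain at risk parameter $\lambda$ and $w$ is the risk-sensitive bias \citep{howard1972}. Rounding has no effect if the rewards lie in $g+\varsigma\Z$. Lemma~\ref{lem:mpe} shows that there is at most one solution $(\lambda,w)$, up to a constant in $w$. It also shows that a solution exists whenever the process has cycles with average reward above and below $g$.

\begin{theorem}[Decoding under a wrong gain]\label{thm:risk}
Let $g\ne\bar r$, suppose that $(\lambda,w)$ solves \eqref{eq:mpe}, and let $d\ge(m+1)(K+1)$. For every $p^\star\in\fix(\G_g)$, there are $\lambda'\ne0$ and a utility $\psi$ such that
\begin{equation}\label{eq:expcal}
\langle\psi,L_bp^\star_j\rangle=e^{\lambda'b}\langle\psi,p^\star_j\rangle>0\qquad\text{for all }j\in\X\text{ and }b\in\{-K\varsigma,\dots,K\varsigma\}.
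\end{equation}
Every such pair has $\lambda'=\lambda$, and $\lambda^{-1}\log\langle\psi,p^\star_j\rangle-w_j$ does not depend on $j$.
\end{theorem}

The sign of $\lambda$ is that of $g-\bar r$. Underestimating the gain therefore produces a risk-averse evaluation, and overestimating it produces a risk-seeking one. Appendix~\ref{app:C} proves both theorems.

\section{Conclusion}

The $1/M$ error of average-reward categorical evaluation is a property of the mean. The fixed point itself determines the bias up to $Cte^{-cM/t}$, and determines it exactly once the grid length passes the number of states, up to a factor $1+O(\varsigma+1/m)$. Both statements are sharp in the sense of Theorem~\ref{thm:main}, and neither requires changing the learning recursion.

Our constants are not optimized, and the proof gives a very small $c$, so the exponential bound does not certify an improvement at practical widths. The best constant in the exponent remains open, as does the exact width threshold on coarse grids. We prove stability under an inexact fixed point only for the smoothed median. The exact decoders may be ill-conditioned, and their behavior under sampling noise is a natural next question.

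\appendix

\section{Proofs of Section~\ref{sec:minimax}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:twins}}
\begin{proof}
Let $a:=(K-1)\varsigma$. Then $a<1$ and $a\ge\max\{\varsigma,1-\varsigma\}\ge1/2$. Let $n:=\lceil2M/a\rceil$, so that $n\le m-2$ and $n\le4M+1$, and let $\gamma:=2^{-1/t}$.

The states are a hub $0$, rungs $1,\dots,n$, and $m-n-1\ge1$ loop states. Every state other than the hub jumps to the hub with probability $1-\gamma$. With the remaining probability $\gamma$, rung $k$ moves to $k-1$ and a loop state stays where it is. The hub stays put with probability $1-\epsilon$, where $0<\epsilon\le1/2$, and otherwise moves to a uniformly chosen other state. The chain is irreducible and aperiodic. Every row gives the hub mass at least $1-\gamma$, so any two rows of $P^t$ are within distance $\gamma^t=1/2$.

Choose $\epsilon$ small enough that $\mu_0\ge a$. Give reward $0$ on leaving the hub and $a/\mu_0\le1$ on leaving any other state. The gain is $(1-\mu_0)a/\mu_0$, so the centered reward away from the hub is exactly $a\in\varsigma\Z$. A self-transition at a loop state has $W_1=a$, so $\sigma>0$.

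Fix a loop state $*$ and a fixed point $p$. For $1\le k\le n$,
\[
p_k=L_a\bigl(\gamma p_{k-1}+(1-\gamma)p_0\bigr),\qquad p_*=L_a\bigl(\gamma p_*+(1-\gamma)p_0\bigr).
\]
Subtracting and iterating gives $p_*-p_n=\gamma^n(L_a^np_*-L_a^np_0)$. Since $na\ge2M$, the map $L_a^n$ sends every law to $\delta_M$. Hence $p_*=p_n$.

The same subtraction in the Poisson equation gives $v_*-v_n=\gamma^n(v_*-v_0)$, and $v_*-v_0=a/(1-\gamma)$. Since $1-\gamma\le(\log2)/t$,
\[
v_*-v_n\ge\frac t{2\log2}\,2^{-(4M+1)/t}\ge\frac t3\,16^{-M/t}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:certificate}}
\begin{proof}
Let $u:=\langle\psi,p^\star\rangle$. Applying $\psi$ to the fixed-point equation gives
\[
u_i=\sum_jP_{ij}\,\E\bigl[\langle\psi,L_{R_{ij}-\bar r}\,p^\star_j\rangle\bigr]=r_i-\bar r+(Pu)_i+f_i,\qquad|f_i|\le\calib(\psi,p^\star).
\]
Thus $(I-P)(u-v)=f$, and \eqref{eq:span} yields $\err(u)\le t\spn(f)\le2t\calib(\psi,p^\star)$.
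\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Part (i) is Theorem~\ref{thm:median}. For (ii), take the process of Proposition~\ref{prop:twins} and the process obtained by exchanging the labels $i$ and $j$. They share a fixed point, on which a decoder returns some vector $u$. Its two errors are at least $\frac12|u_i-u_j-(v_i-v_j)|$ and $\frac12|u_i-u_j+(v_i-v_j)|$. One of these is at least $\frac12(v_i-v_j)$.

For (iii), the hypothesis gives $d>2M/\varsigma\ge(m+1)(1/\varsigma+2)>(m+1)(K+1)$. Use the calibrated decoder when the minimal calibration error is zero, and the means otherwise. The error is zero in the first case by Proposition~\ref{prop:certificate}, and in the second by Theorem~\ref{thm:exact}.
\end{proof}

\section{Proofs of Section~\ref{sec:median}}\label{app:B}

Fix $p^\star\in\fix(\G)$. Let $H:=M/t$, $n:=6t$, $Q:=P^n$ and $J:=\one\mu^\top$. For vectors in $\mathbb C^\X$, and for matrices acting on them, $\|\cdot\|_q$ denotes the $L^q(\mu)$ norm. Each row of $Q$ is within total variation distance $2^{-6}$ of $\mu$, so $\|Q-J\|_\infty\le1/32$. Also $\|Q-J\|_1\le2$, because $\mu$ is stationary. Interpolation gives
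\begin{equation}\label{eq:gap}
\|Q-J\|_2\le\bigl(\|Q-J\|_1\|Q-J\|_\infty\bigr)^{1/2}\le1/4.
\end{equation}
Using \eqref{eq:backward} and \eqref{eq:martingale}, define
\[
Y:=\frac{X_0-v_{S_0}}t,\qquad Y':=\frac{X_n-v_{S_n}}t,\qquad\xi:=\frac{W_n}t,\qquad V:=\frac1t\sum_{k<n}(X_{k+1}+\tilde B_k-X_k).
\]
The variable $V$ is the rescaled net amount clipped during the block. We have
\begin{equation}\label{eq:block}
Y+V=Y'+\xi,\qquad\E_i[\xi]=0,\qquad|\xi|\le14,\qquad|V|\le12,
\end{equation}
and $Y'$ is conditionally independent of $(S_0,\xi)$ given $S_n$. If $V>0$, then some $X_k$ equals $M$. Since $|X_k-X_{k+1}|\le2$, this forces $X_0\ge M-12t$, so $Y\in[H-13,H+1]$. Arguing symmetrically for $V<0$, we obtain
\begin{equation}\label{eq:location}
\pm V>0\quad\Longrightarrow\quad Y\text{ and }Y+V\text{ lie within distance }13\text{ of }\pm H.
\end{equation}
Finally, let $\varrho^2:=\E_\mu[\xi^2]=6\sigma^2/t$.

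\subsection{Proof of Proposition~\ref{prop:flat}}

Two lemmas prepare the proof. The first shows that clipping scales with the variance.

\begin{lemma}\label{lem:loss}
If $H\ge26$, then $\E_\mu|V|\le3\varrho^2/H$.
\end{lemma}
\begin{proof}
When $S_0\sim\mu$, the variables $Y$ and $Y'$ have the same law. Squaring the identity in \eqref{eq:block} therefore gives
\begin{equation}\label{eq:second}
2\E_\mu[YV]+\E_\mu[V^2]=2\E_\mu[Y'\xi]+\varrho^2.
\end{equation}
By \eqref{eq:location}, $2YV\ge2(H-13)|V|\ge H|V|$.

Let $y_i:=\E_i[Y]-\E_\mu[Y]$ and $\bar V_i:=\E_i[V]$. Taking expectations in \eqref{eq:block} gives $y=(Q-J)y-\bar V$. By \eqref{eq:gap} and Jensen's inequality, $\|y\|_2\le\frac43\E_\mu[V^2]^{1/2}$. Conditional independence and $\E_\mu[\xi]=0$ now yield
\[
2\E_\mu[Y'\xi]=2\E_\mu[y_{S_n}\xi]\le\tfrac83\varrho\,\E_\mu[V^2]^{1/2}\le\E_\mu[V^2]+\tfrac{16}9\varrho^2.
\]
Substituting into \eqref{eq:second} gives $H\,\E_\mu|V|\le\frac{25}9\varrho^2$.
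\end{proof}

\begin{lemma}\label{lem:transform}
Let $\sigma>0$, $H\ge26$, $\delta:=1/400$ and $\varphi_i(z):=\E_i[e^{zY}]$. There are functions $a_i^\pm$, analytic on the disc $|z|\le\delta$ and bounded there by $C$, such that
\begin{equation}\label{eq:transform}
z\varphi_i(z)=e^{Hz}a_i^+(z)-e^{-Hz}a_i^-(z).
\end{equation}
Moreover, $a_i^+(0)=a_i^-(0)=\kappa_0$ for a real number $\kappa_0$ that does not depend on $i$, and $|2H\kappa_0-1|\le C/\sqrt H$.
\end{lemma}
\begin{proof}
Throughout the proof, $|z|\le\delta$.

\textbf{Source terms.} Let $Q(z)_{ij}:=\E_i[e^{z\xi};S_n=j]$. By \eqref{eq:block}, $(Q(z)\varphi(z))_i=\E_i[e^{z(Y+V)}]$. Hence
\begin{equation}\label{eq:source}
(I-Q(z))\varphi(z)=z\bigl(e^{-Hz}D^-(z)-e^{Hz}D^+(z)\bigr),
\end{equation}
where
\[
D_i^+(z):=\E_i\Bigl[\int_Y^{Y+V}e^{z(x-H)}\,\mathrm dx;\,V>0\Bigr],\qquad D_i^-(z):=\E_i\Bigl[\int_{Y+V}^Ye^{z(x+H)}\,\mathrm dx;\,V<0\Bigr].
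\]
By \eqref{eq:location}, $|D_i^\pm(z)|\le2\E_i|V|$. Lemma~\ref{lem:loss} and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ then give
\begin{equation}\label{eq:D}
\|D^\pm\|_\infty\le24,\qquad\|D^\pm\|_1\le6\varrho^2/H,\qquad\|D^\pm\|_2\le12\varrho/\sqrt H.
\end{equation}

\textbf{The resolvent.} Let $A:=Q(z)-Q$ and $N:=Q(z)-J$. For complex $|x|\le1$, we have
\[
|e^x-1|\le2|x|,\qquad|e^x-1-x|\le|x|^2,\qquad|e^x-1-x-x^2/2|\le|x|^3.
\]
The first bound, with $x=z\xi$, gives $|A_{ij}|\le Q_{ij}/4$. Thus $\|N\|_q\le1/2$ for $q\in\{2,\infty\}$, and $U:=(I-N)^{-1}$ is analytic in $z$ with $\|U\|_q\le2$. The three bounds, Cauchy--Schwarz and $\E_i[\xi]=0$ also give, for every vector $f$,
\begin{equation}\label{eq:A}
|\mu^\top Af|\le2|z|\varrho\|f\|_2,\qquad\|A\one\|_2\le14|z|^2\varrho,\qquad\bigl|\mu^\top A\one-\tfrac12\varrho^2z^2\bigr|\le14|z|^3\varrho^2.
\end{equation}
Since $U=I+N+NUN$, $N\one=A\one$ and $\mu^\top N=\mu^\top A$,
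\[
\Lambda(z):=\mu^\top U\one-1=\mu^\top A\one+\mu^\top AUA\one.
\]
By \eqref{eq:A}, $|\Lambda(z)-\varrho^2z^2/2|\le70|z|^3\varrho^2\le\varrho^2|z|^2/4$. Therefore $z^2/\Lambda(z)$ is analytic on the disc, and its modulus is at most $4/\varrho^2$. For $z\ne0$, the Sherman--Morrison formula applied to $I-Q(z)=U^{-1}-\one\mu^\top$ gives
\[
(I-Q(z))^{-1}=U-\frac{U\one\mu^\top U}{\Lambda(z)}.
\]

\textbf{Cancellation of the variance.} Applying this inverse to \eqref{eq:source} proves \eqref{eq:transform} with
\begin{equation}\label{eq:a}
a^\pm(z):=\frac{z^2}{\Lambda(z)}\,(\mu^\top UD^\pm)\,U\one-z^2UD^\pm.
\end{equation}
Since $\mu^\top U=\mu^\top+\mu^\top AU$, the estimates \eqref{eq:D} and \eqref{eq:A} give
\[
|\mu^\top UD^\pm|\le\|D^\pm\|_1+4\delta\varrho\|D^\pm\|_2\le7\varrho^2/\sqrt H.
\]
The first term of \eqref{eq:a} therefore has supremum norm at most $56/\sqrt H$, and the second at most $48|z|^2$.

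At $z=0$ we have $U\one=\one$, so $a^+(0)$ and $a^-(0)$ are real multiples of $\one$. They are equal by \eqref{eq:transform}. Differentiating \eqref{eq:transform} at $0$ gives
\[
1=2H\kappa_0+(a_i^+)'(0)-(a_i^-)'(0).
\]
The second term of \eqref{eq:a} has zero derivative at $0$. Cauchy's estimate bounds the derivative of the first by $56/(\delta\sqrt H)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Given $S_0=i$, the variable $(X_0+sZ)/t=Y+v_i/t+\sqrt HZ$ has density $x\mapsto tf_i(tx)$. Fix $|x|\le3H/4$. Fourier inversion gives
\[
tf_i(tx)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\varphi_i(z)\,e^{z(v_i/t-x)+Hz^2/2}\,\mathrm dz.
\]
Since $|\varphi_i|\le1$ on the imaginary axis, the part with $|z|>\delta$ is at most $Ce^{-\delta^2H/2}$ in modulus.

Let $\Gamma^-$ and $\Gamma^+$ be the left and right semicircles of radius $\delta$, both running from $-\mathrm i\delta$ to $\mathrm i\delta$, and set
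\[
I^\pm(\Gamma):=\frac1{2\pi\mathrm i}\int_\Gamma\frac{a_i^\pm(z)}z\,e^{z(\pm H+v_i/t-x)+Hz^2/2}\,\mathrm dz.
\]
The function $\varphi_i$ is entire, so the remaining segment can be deformed to $\Gamma^-$. By \eqref{eq:transform} and the residue theorem, it contributes
\[
I^+(\Gamma^-)-I^-(\Gamma^-)=\kappa_0+I^+(\Gamma^-)-I^-(\Gamma^+).
\]
In the last two integrals, put $u:=|\mathrm{Re}\,z|\le\delta$, so that $\mathrm{Re}(z^2)=2u^2-\delta^2$. The real part of the exponent is at most
\[
\delta-(H-|x|)u+Hu^2-H\delta^2/2\le\delta-H\delta^2/2.
\]
Hence $|tf_i(tx)-\kappa_0|\le Ce^{-\delta^2H/2}$. For $H_0$ large enough, $\kappa_0\ge1/(4H)$. Setting $\kappa:=\kappa_0/t$ and absorbing the factor $H$ into the exponential proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:median}}
\begin{proof}
Enlarge $H_0\ge26$ so that Proposition~\ref{prop:flat} gives $\kappa\ge0.45/M$ and relative error $\epsilon:=Ce^{-cH}\le0.1$ whenever $H\ge H_0$.

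If $H<H_0$, both claims hold with a large enough $C$. Indeed, the smoothed medians lie in $[-M,M]$, so their error is at most $M+t$, and $\calib(0,p^\star)=1$.

If $H\ge H_0$ and $\sigma=0$, then $\xi=0$ almost surely, and $V=0$ almost surely by Lemma~\ref{lem:loss}. So $Y=Y'$, and the transforms $\varphi_i(z)=\E_i[e^{zY}]$ satisfy $\varphi=Q\varphi$. They are therefore independent of $i$. The laws $p_i^\star$ are thus translates of one law by $v_i$, and the smoothed medians have zero error.

Now let $H\ge H_0$ and $\sigma>0$, and let $G_i$ be the CDF with density $f_i$. By Proposition~\ref{prop:flat},
\begin{equation}\label{eq:window}
f_i\ge0.4/M\ \text{ on }[-3M/4,3M/4],\qquad G_i(-3M/4)\le0.4,\qquad G_i(3M/4)\ge0.6.
\end{equation}
Define $\psi(x):=\kappa^{-1}\Phi(x/s)$ on $\R$, where $\Phi$ is the standard normal CDF. For $X\sim p_j^\star$ and $|b|\le2$, we have $\E[\psi(X+b)]=(1-G_j(-b))/\kappa$. Flatness gives
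\[
\bigl|\E[\psi(X+b)]-\E[\psi(X)]-b\bigr|\le2\epsilon.
\]
Clipping $X+b$ changes $\psi$ by at most $2\sup_{|x|\ge M}\psi'(x)\le C\sqrt He^{-H/2}$. Averaging over the rounding of a shift in $[-1,1]$ shows that $\calib(\psi,p^\star)\le Ce^{-cH}$. This proves the second claim.

By \eqref{eq:window}, $x_i:=\med_i(p^\star)$ lies in $[-3M/4,3M/4]$. Since $\int_0^{x_i}f_i=\frac12-G_i(0)=\kappa\langle\psi,p_i^\star\rangle-\frac12$,
\[
\Bigl|\langle\psi,p_i^\star\rangle-\frac1{2\kappa}-x_i\Bigr|\le\epsilon M=\epsilon Ht.
\]
Proposition~\ref{prop:certificate} now gives $\err(\med(p^\star))\le2t\calib(\psi,p^\star)+\epsilon Ht\le Cte^{-cH}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:residual}}
\begin{proof}
We first bound the exit time $T:=\inf\{k:|\Sigma_k|\ge2M\}$. Let $\gamma_i:=\E_i[W_1^2]$, so that $\mu^\top\gamma=\sigma^2$, and solve $(I-P)w=\gamma-\sigma^2\one$. Since $\sum_{k<t}(P^k\gamma)_i=\E_i[W_t^2]\in[0,16t^2]$, inequality \eqref{eq:span} gives $\spn(w)\le32t^2$. The process $W_k^2-k\sigma^2+w_{S_k}$ is a martingale. Stopping it at $T\wedge k$ and letting $k\to\infty$ yields
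\[
\sigma^2\E_i[T]\le(2M+2+2t)^2+32t^2\le CM^2.
\]

Next, let $u_i:=F_{p_i}-F_{p_i^\star}$ and $e_i:=F_{p_i}-F_{\G(p)_i}$. Both vanish outside $[-M,M)$. For $x$ in this interval, $[y]\le x$ holds exactly when $y\le x$, so
\[
u_i(x)=e_i(x)+\E_i\bigl[u_{S_1}(x-\tilde B_0)\bigr].
\]
Iterate this identity until $x-\Sigma_k$ leaves $[-M,M)$, which happens by time $T$. We obtain $|u_i(x)|\le\E_i\sum_{k<T}|e_{S_k}(x-\Sigma_k)|$. Since $T$ does not depend on $x$, Minkowski's inequality gives
\[
\eta:=\lC(p,p^\star)\le CM^2\sigma^{-2}\,\lC\bigl(p,\G(p)\bigr).
\]

The density of $sZ$ has $L^2$ norm at most $1$. By Cauchy--Schwarz, the smoothed CDFs of $p_i$ and $p_i^\star$ therefore differ by at most $\eta$ everywhere. If $\eta\le0.1$, then \eqref{eq:window} places both medians in $[-3M/4,3M/4]$, within $2.5M\eta$ of each other. Otherwise they differ by at most $2M\le20M\eta$. Theorem~\ref{thm:median} completes the proof.
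\end{proof}

\section{Proofs of Section~\ref{sec:exact}}\label{app:C}

Fix $g\in[0,1]$ and $p^\star\in\fix(\G_g)$, and center the rewards by $g$. We index the atoms by $0,\dots,N$, where $N:=d-1$, and let $I_j$ be the index of an atom drawn from $p^\star_j$. The integer $\tilde B_0/\varsigma$ lies in $[-K_-,K_+]$, where $K_-:=\lceil g/\varsigma\rceil$ and $K_+:=\lceil(1-g)/\varsigma\rceil$. Note that $K_\pm\le K$ and $K_-+K_+\le K+1$. Define the Laurent polynomials
\[
p_j(z):=\E[z^{I_j}],\qquad P(z)_{ij}:=\E_i\bigl[z^{\tilde B_0/\varsigma};S_1=j\bigr].
\]
Both theorems follow from one construction.

\begin{lemma}[Annihilating filter]\label{lem:filter}
Suppose that clipping occurs at $p^\star$ and that $d\ge(m+1)(K+1)$. Let $\zeta>0$ and a positive vector $h$ satisfy $P(\zeta)h=h$, and assume $g=\bar r$ if $\zeta=1$. Then there is a function $\omega:\Z\to\R$, vanishing outside $\{1,\dots,N-1\}$, such that
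\[
\E[\omega(I_j+b)]=\zeta^bh_j\qquad\text{for all }j\in\X\text{ and all integers }|b|\le K.
\]
\end{lemma}
\begin{proof}
Clipping an index $k<0$ changes $z^k$ by $1-z^k=(z-1)(z^k+\dots+z^{-1})$. Clipping an index $k>N$ changes it by $z^N-z^k=-(z-1)(z^N+\dots+z^{k-1})$. The fixed-point equation therefore reads
\begin{equation}\label{eq:gf}
(I-P(z))\,p(z)=(z-1)\bigl(\alpha(z)-z^N\beta(z)\bigr).
\end{equation}
Here $\alpha$ and $\beta$ are vectors of Laurent polynomials with nonnegative coefficients, and their exponents lie in $[-K_-,-1]$ and $[0,K_+-1]$, respectively. They are not both zero, because clipping occurs.

Let $\chi(z):=\det(I-P(z))$. By the Perron--Frobenius theorem, $I-P(\zeta)$ has rank $m-1$ and $\adj(I-P(\zeta))=h\nu^\top$, where $\nu$ is a nonzero multiple of a positive left eigenvector. We have $\chi(1)=\chi(\zeta)=0$. If $\zeta=1$, then Jacobi's formula gives $\chi'(1)=-\nu^\top P'(1)h$, which is a multiple of $\mu^\top(r-\bar r\one)=0$. In either case,
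\[
q(z)=\sum_xq_xz^x:=\frac{\chi(z)}{(z-1)(\zeta-z)}
\]
is a Laurent polynomial with exponents in $[-mK_-,mK_+-2]$.

Put $\hat\alpha:=\adj(I-P(z))\alpha$ and $\hat\beta:=\adj(I-P(z))\beta$. Multiplying \eqref{eq:gf} by the adjugate gives
\begin{equation}\label{eq:filtered}
(\zeta-z)\,q(z)\,p_j(z)=\hat\alpha_j(z)-z^N\hat\beta_j(z).
\end{equation}
At $z=\zeta$, this shows that $\vartheta:=\nu^\top\alpha(\zeta)$ equals $\zeta^N\nu^\top\beta(\zeta)$. If $\vartheta$ were zero, both $\alpha$ and $\beta$ would vanish. Hence $\vartheta\ne0$, and $\hat\alpha_j(\zeta)=\vartheta h_j$.

The exponents of $\hat\alpha_j$ are at most $(m-1)K_+-1$, and those of $z^N\hat\beta_j$ are at least $N-(m-1)K_-$. Let $c_{j,x}$ be the coefficient of $z^x$ in $qp_j$. The coefficient of $z^y$ on the left of \eqref{eq:filtered} is $\zeta c_{j,y}-c_{j,y-1}$. Multiplying by $\zeta^y$ and summing over $y\le x$ gives
\begin{equation}\label{eq:coeff}
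\zeta^{x+1}c_{j,x}=\vartheta h_j\qquad\text{for }(m-1)K_+-1\le x\le N-(m-1)K_--1.
\end{equation}

Set $x_0:=(m-1)K_++K-1$ and $\omega(k):=\vartheta^{-1}\zeta^{x_0+1}q_{x_0-k}$. The hypothesis on $d$ implies $N\ge(m-1)(K_-+K_+)+2K$. Hence $x_0-b$ lies in the range of \eqref{eq:coeff} whenever $|b|\le K$, and
\[
\E[\omega(I_j+b)]=\vartheta^{-1}\zeta^{x_0+1}c_{j,x_0-b}=\zeta^bh_j.
\]
Finally, if $\omega(k)\ne0$, then $k\ge x_0-mK_++2=K-K_++1\ge1$ and $k\le x_0+mK_-\le N-1-K+K_-\le N-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Suppose that clipping occurs. Apply Lemma~\ref{lem:filter} with $\zeta=1$ and $h=\one$, and define
\[
\psi(-M+k\varsigma):=\varsigma\sum_{l<k}\omega(l),\qquad k\in\Z.
\]
This function is constant for $k\le0$ and for $k\ge N$, so clipping does not change its value. Telescoping gives $\langle\psi,L_{b\varsigma}p_j^\star\rangle-\langle\psi,p_j^\star\rangle=b\varsigma$ for all integers $|b|\le K$. A real shift in $[-1,1]$ rounds to such multiples of $\varsigma$, and rounding preserves its mean. Hence $\calib(\psi,p^\star)=0$. By Proposition~\ref{prop:certificate}, every minimizer of the calibration error gives zero bias error.

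Suppose that clipping does not occur. Then $X_0=X_1+\tilde B_0$ almost surely, so the means solve the Poisson equation. Moreover, $|\Sigma_n|=|X_0-X_n|\le2M$ for every $n$. Thus $n\sigma^2=\E_\mu[W_n^2]$ is bounded, and $\sigma=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

We begin with standard facts about \eqref{eq:mpe}. A cycle means a closed path together with rewards that have positive probability along it.

\begin{lemma}\label{lem:mpe}
Let $g\ne\bar r$. Equation \eqref{eq:mpe} has at most one solution $(\lambda,w)$ up to a constant in $w$, and $\lambda$ has the sign of $g-\bar r$. A solution exists if some cycle has average reward above $g$ and some cycle has average reward below $g$.
\end{lemma}
\begin{proof}
Let $k(\lambda)$ be the logarithm of the Perron root of $P(e^{\lambda\varsigma})$. Equation \eqref{eq:mpe} says that $k(\lambda)=0$ and that $e^{\lambda w}$ is the Perron vector, which is unique up to scale. Since $k(\lambda)=\lim_nn^{-1}\log\E_\mu\exp(\lambda\sum_{l<n}\tilde B_l)$, H\"older's inequality shows that $k$ is convex. The Perron root is simple, so $k$ is differentiable, with $k(0)=0$ and $k'(0)=\bar r-g\ne0$. Such a function has at most one other zero, and that zero has the sign of $g-\bar r$.

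Under the cycle condition, there are cycles with positive and with negative total rounded reward, because rounding preserves means. Repeating them shows that $k(\lambda)\to\infty$ as $\lambda\to\pm\infty$. The second zero then exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Clipping occurs at $p^\star$. Otherwise the vector $u$ of means would satisfy $u=r-g\one+Pu$, and multiplying by $\mu^\top$ would give $g=\bar r$. Apply Lemma~\ref{lem:filter} with $\zeta=e^{\lambda\varsigma}$ and $h_j=e^{\lambda w_j}$, and set $\psi(-M+k\varsigma):=\omega(k)$. This function vanishes at and beyond both endpoints, so clipping does not change its value. Hence \eqref{eq:expcal} holds with $\lambda'=\lambda$.

Conversely, let $(\lambda',\psi)$ satisfy \eqref{eq:expcal}, and put $u:=\langle\psi,p^\star\rangle$. Applying $\psi$ to $p_i^\star=\E_i[L_{\tilde B_0}p^\star_{S_1}]$ gives $u_i=\E_i[e^{\lambda'\tilde B_0}u_{S_1}]$. Thus $(\lambda',(\log u)/\lambda')$ solves \eqref{eq:mpe}, and Lemma~\ref{lem:mpe} identifies it with $(\lambda,w)$ up to a constant in $w$.
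\end{proof}

\end{document}
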